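# How Ill-Conditioned Can the Graphical Lasso Make a Well-Conditioned Covariance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Yao and Sundaram for robust online precision estimation depend on two constants that bound the spectrum of the regularized covariance. We ask how bad these constants can be when the true $p\times p$ covariance is within $\varepsilon$ of the identity in operator norm. For a fixed small penalty $\lambda$, we show that the worst-case condition number of the graphical lasso solution is $p^{\,2-\Theta(\log(1/\varepsilon)/\log(1/\lambda))}$. The upper bound improves the classical one by a power of $p$ and tolerates arbitrary entrywise errors of size $\lambda/2$. The lower bound holds for the exact covariance of a bounded-degree Gaussian graphical model. In the same examples, changing each input entry by a small fraction of $\lambda$ makes the solution diagonal.

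## I. Introduction

The graphical lasso [2]–[4] estimates a sparse precision matrix by adding an $l_1$ penalty to the Gaussian likelihood. It uses the data only through a covariance estimate, so it can be protected against corruption by estimating each covariance entry robustly [5]. Yao and Sundaram [1] give an online version. They trim each product of observations and take one dual optimization step per sample.

Their step size, contraction factor and limiting error depend on constants $a,b$ such that the iterates and the regularized covariance $\Gamma^*$ lie between $aI$ and $bI$. For $\Gamma^*$, this is an assumption. Since the penalty is a regularizer, one might expect $b/a$ to be moderate whenever the true covariance is well conditioned.

The known bounds do not decide this. For a positive semidefinite input $S$, Banerjee, El Ghaoui and d'Aspremont [4] give $a=\lambda/p$ and $b=\|S\|+\lambda p$. The refinements of Lu [6], used in [7, Lemma 1], have the same order in $p$ at fixed $\lambda$. The lower bounds on the dual iterates in [1] and [8] can be exponentially small. Consistency results [9], [10] do control the spectrum, but they need $\lambda$ to be small relative to the sparsity of the model.

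The closest sharp result we know concerns Toeplitz matrices. For weights between $1$ and $1+\varepsilon$ on the unit circle, Denisov [11] shows that the orthogonal polynomials can grow like $n^{c\varepsilon}$, and presents an upper bound $n^{C\varepsilon}$ due to Nazarov. These polynomials describe the inverse of the maximum-entropy extension of a band. In that setting the exponent tends to zero with $\varepsilon$.

We show that the graphical lasso behaves differently. For every fixed $\lambda$, the norm of the estimated precision matrix is at most a power of $p$ below one. However small $\varepsilon$ is, this power tends to one as $\lambda\to0$, and we find the rate up to a constant factor. The lower bound rests on a way of encoding unequal penalties in a single penalty. Combined with an example for the other end of the spectrum, it shows that a nearly identity input can have a solution with condition number $p^{2-o(1)}$.

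## II. Problem Definition

We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|_\infty$ for the operator, Frobenius and entrywise maximum norms. For a symmetric matrix $S$ and $\lambda>0$, let
$$
\Theta(S)=\arg\min_{\Theta\succ0}\Big\{-\log\det\Theta+\operatorname{tr}(S\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|\Big\},\qquad \Gamma(S)=\Theta(S)^{-1}. \tag{1}
$$

Samples are drawn from $\mathcal N(0,S^*)$, some are corrupted, and a robust estimate $\hat S_t$ is formed at time $t$. The trimmed inner product of [1] comes with an entrywise error bound, but its output may be indefinite. We therefore fix $\varepsilon\in(0,1)$ and call a symmetric matrix $\hat S$ *admissible* if there is a symmetric $S^*$ with
$$
\|S^*-I\|\le\varepsilon,\qquad |\hat S-S^*|_\infty\le\lambda/2. \tag{2}
$$
Every positive definite matrix satisfies the first condition for some $\varepsilon<1$ after multiplication by a scalar. Here $\varepsilon$ is unrelated to the trimming level in [1].

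Our objective is to find the worst-case extreme eigenvalues of $\Gamma(\hat S)$ over admissible inputs, as $p$ grows with $\varepsilon$ and $\lambda$ fixed. Our examples lie in the smaller class
$$
\mathcal M_p(\varepsilon,\rho)=\{S=S^T:\ \|S-I\|\le\varepsilon,\ \ |S_{ij}|\le(1+\rho)\lambda\ \text{ for } i\ne j\}.
$$
For these inputs, raising the penalty by the factor $1+\rho$ makes the solution diagonal.

## III. Background

Given symmetric weights $w_{ij}>0$, we say that $\Theta\succ0$ is *$w$-optimal for $S$* if $R=\Theta^{-1}-S$ satisfies
$$
|R_{ij}|\le w_{ij}\ \text{ for all } i,j,\qquad R_{ij}=w_{ij}\operatorname{sign}\Theta_{ij}\ \text{ whenever }\Theta_{ij}\ne0. \tag{3}
$$
When all weights equal $\lambda$, these are the necessary and sufficient optimality conditions for (1). They show that the solution for a direct sum is the direct sum of the solutions. They also show that $\Gamma(S)=\operatorname{diag}(S)+\lambda I$ if $|S_{ij}|\le\lambda$ for all $i\ne j$.

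For an admissible input, the objective in (1) is strictly convex and is at least $-\log\det\Theta+\operatorname{tr}(S^*\Theta)$. Hence the minimizer exists and is unique. By (2) and (3),
$$
\|\Gamma(\hat S)\|\le1+\varepsilon+\tfrac32\lambda p. \tag{4}
$$

The online algorithm O-GAMA in [1] starts from $\Gamma_{t_0}=\hat S_{t_0}+\lambda I$ and iterates
$$
\Gamma_{t+1}=\hat S_{t+1}+\mathcal C_\lambda\big(\Gamma_t-\hat S_{t+1}+\zeta_t\Gamma_t^{-1}\big),\qquad 0<\zeta_t<\lambda_{\min}(\Gamma_t)^2, \tag{5}
$$
where $\mathcal C_\lambda$ clips each entry to $[-\lambda,\lambda]$. Its target is $\Gamma^*=\Gamma(S^*)$.

## IV. Construction of Ill-Conditioned Instances

We first show that one penalty can simulate a family of unequal penalties. We then build a weighted example on a tree.

### A. Encoding Unequal Penalties

Let $F=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. For a binary word $z$ of length $k$, put $O_z=F^{z(1)}\otimes\cdots\otimes F^{z(k)}$. These are the bases familiar from conjugate coding [12]. Assign a word $z_i$ to each index $i$, and define
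$$
w_{ij}=\lambda\,2^{\operatorname{dist}(z_i,z_j)/2}, \tag{6}
$$
where $\operatorname{dist}$ is the Hamming distance. The *lift* $\mathcal L(X)$ of a symmetric matrix $X$ is the block matrix with blocks $X_{ij}O_{z_i}O_{z_j}$.

**Lemma 1.** *The lift preserves the set of eigenvalues and commutes with inversion. If $\Theta$ is $w$-optimal for $S$, then $\mathcal L(\Theta)$ solves (1) for the input $\mathcal L(S)$. If $|S_{ij}|\le(1+\rho)w_{ij}$ for $i\neq j$, then every off-diagonal entry of $\mathcal L(S)$ is at most $(1+\rho)\lambda$ in absolute value.*

### B. The Tree Model

Each vertex of the tree carries two variables whose mutual penalty is large. Their precision entry is zero, so their sum and their difference have equal precision. Penalties between siblings are small, which lets the precision of $K$ sums collect in one direction. That direction is coupled weakly to the difference at the parent. Each level thus multiplies the precision by $K$ and loses a factor that does not depend on $\lambda$.

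**Parameters.** Let $0<\varepsilon<1$ and $0<\rho\le1/2$, and set
$$
\delta=\varepsilon/8,\qquad \kappa=\rho\delta/4=\rho\varepsilon/32,\qquad 0<\lambda\le\kappa^{100}. \tag{7}
$$
Let $K=\lceil\lambda^{-2/5}\rceil$, and let $N$ be the integer with $1\le\lambda2^N<2$. Let $q$ be the power of two in $[\kappa^{-10},2\kappa^{-10})$, and put $n=q^2+q+1$. Since $\kappa\le1/64$, we have
$$
n\le K,\qquad 2\lambda K\le\delta^2,\qquad K\kappa^2\ge2. \tag{8}
$$

**Coordinates.** Take the complete $K$-ary tree of height $H$, with leaves at height $0$. Each vertex $v$ has coordinates $v^+,v^-$, and we put
$$
x_v=(e_{v^+}-e_{v^-})/\sqrt2,\qquad y_v=(e_{v^+}+e_{v^-})/\sqrt2 .
$$
The *child coordinates* of an inner vertex are the $2K$ coordinates of its children. Each leaf receives $2n$ new child coordinates, placed at height $-1$. They are indexed by the points and lines of a projective plane of order $q$.

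For an inner vertex, let $k_v=K$ and let $Y_v$ be the span of the vectors $y_c$ over its children $c$. For a leaf, let $k_v=n$ and let $Y_v$ be the span of its child coordinates. Let $f_v\in Y_v$ be the unit vector equal to $(2k_v)^{-1/2}$ on each child coordinate. The whole space is the orthogonal sum of $\mathbb Ry_{\rm root}$ and the spaces $\mathbb Rx_v\oplus Y_v$.

**Blocks.** On $\mathbb Rx_v\oplus Y_v$, with $v$ at height $h$, define
$$
\Gamma=2x_vx_v^T-2\kappa(x_vf_v^T+f_vx_v^T)+C_v. \tag{9}
$$
The operator $C_v$ on $Y_v$ is chosen below so that $B_v=(C_v-2\kappa^2f_vf_v^T)^{-1}$ is positive definite and $B_vf_v=\theta_hf_v$. By the Schur complement formula, (9) is then positive definite with inverse
$$
\Theta=\tau_hx_vx_v^T+\kappa\theta_h(x_vf_v^T+f_vx_v^T)+B_v,\qquad \tau_h=\tfrac12+\kappa^2\theta_h. \tag{10}
$$
On $\mathbb Ry_{\rm root}$ we set $\Theta=\tau_H$ and $\Gamma=1/\tau_H$.

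**Leaves.** Write $f=f_v$, and let $f'$ be $f$ with its sign changed on the lines. Let $A$ be the adjacency matrix of the point–line incidence graph, and put
$$
Q=ff^T-f'f'^T,\qquad P=I-ff^T-f'f'^T,\qquad A_0=A-(q+1)Q .
$$
The entries of $Q$ are $1/n$ on point–line pairs and zero elsewhere. The matrix $P$ vanishes on point–line pairs. The axioms of the plane give $A_0f=A_0f'=0$ and $A_0^2=qP$.

Put $\mu=\kappa/\sqrt q$ and $C_v=I-\mu A_0-gQ$, where $0<g<1-2\kappa^2$. Then
$$
B_v=\frac{P+\mu A_0}{1-\kappa^2}+\theta_0ff^T+\frac{f'f'^T}{1+g},\qquad \theta_0=\frac1{1-g-2\kappa^2}.
$$
Choose $g$ so that
$$
\theta_0-\frac1{1+g}=\frac{2\mu(q+1)}{1-\kappa^2}. \tag{11}
$$
Such a $g$ exists because the left side is continuous, starts below $1$ and tends to infinity, while the right side exceeds $1$. With this choice, the point–line part of $B_v$ is exactly $\mu A/(1-\kappa^2)$. Also $\theta_0\ge2\kappa\sqrt q\ge\kappa^{-4}$.

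**Inner vertices.** At height $h\ge1$, put $C_v=\beta_h^{-1}I$, where $\beta_h=(2\kappa^2+1/\theta_h)^{-1}$. Then $B_v=\beta_hI+(\theta_h-\beta_h)f_vf_v^T$. Choose $\theta_h>0$ so that
$$
\beta_h+(\theta_h-\beta_h)/K=\tau_{h-1}. \tag{12}
$$
This is possible because the left side runs continuously from $0$ to $\infty$. Inductively, $\theta_{h-1}\ge\kappa^{-4}$ gives $\beta_h<1/(2\kappa^2)\le\tau_{h-1}/2$. Therefore
$$
\theta_h\ge K\tau_{h-1}/2\ge(K\kappa^2/2)\,\theta_{h-1}\ge\kappa^{-4}. \tag{13}
$$

**Lemma 2.** *There are words of length $3N$ and a symmetric matrix $S$ such that, with the weights (6):*

1. *the matrix $\Theta$ above is $w$-optimal for $S$;*
2. *$\|S-I\|\le\varepsilon$, and $|S_{ij}|\le(1+\rho)w_{ij}$ for $i\ne j$;*
3. *each row of $S^{-1}$ has at most $8K^2$ nonzero entries.*

## V. Theoretical Analysis

We treat the smallest eigenvalue of $\Gamma$, then the condition number, and finally the online iteration. All proofs are in the Appendix.

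### A. The Smallest Eigenvalue

The first result improves the bound $\|\Theta\|\le p/\lambda$ of [4] by a power of $p$. It requires no sparsity or incoherence.

**Theorem 1.** *Let $0<\varepsilon<1$, $\lambda>0$ and $D=16\lambda^{-2}+4(1-\varepsilon)^{-1}$. There is $\sigma=\sigma(\varepsilon,\lambda)\in(0,1)$ such that every admissible $\hat S$, in every dimension $p$, satisfies*
$$
\|\Theta(\hat S)\|\le\frac{5D^2}{\lambda}\,p^{1-\sigma}.
$$
*As $\lambda\to0$ with $\varepsilon$ fixed, one can take*
$$
\sigma=(2-o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\lambda)}.
$$

The theorem is deterministic. It bounds $\lambda_{\min}(\Gamma(\hat S_t))$ from below at every time at which (2) holds, whatever the adversary does. The next result shows that the exponent has the right form.

**Theorem 2.** *Let $0<\varepsilon<1$, $0<\rho\le1/2$ and $0<\lambda\le(\rho\varepsilon/32)^{100}$, and put*
$$
s=\frac{5\log(46/(\rho\varepsilon))}{\log(1/\lambda)}.
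$$
*For every $p\ge\lambda^{-4}$ there is $S\in\mathcal M_p(\varepsilon,\rho)$ such that $S^{-1}$ has at most $\lambda^{-4}$ nonzero entries per row and*
$$
\|\Theta(S)\|\ge(\lambda^4p)^{1-s}.
$$

The true precision matrix in Theorem 2 has norm at most $1/(1-\varepsilon)$. The input has no sampling error and no corruption, so the growth comes from the penalty alone.

### B. The Condition Number

At the other end of the spectrum, the linear growth in (4) cannot be improved. The mechanism is the condensation known from the spherical model of Berlin and Kac [13], here placed on an expander.

**Theorem 3.** *Let $\varepsilon,\rho,\lambda$ be as in Theorem 2. For all sufficiently large $p$ there is $S\in\mathcal M_p(\varepsilon,\rho)$ with $\|\Gamma(S)\|\ge\rho\lambda p/8$. The number of nonzero entries per row of $S^{-1}$ is bounded independently of $p$.*

**Corollary 1.** *Let $\varepsilon,\rho,\lambda$ be as in Theorem 2, and let $\chi(p)$ be the supremum of the condition number of $\Gamma(\hat S)$ over admissible inputs. There are $c,C>0$, independent of $p$, such that for all large $p$,*
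$$
c\,p^{2-s}\le\chi(p)\le C\,p^{2-\sigma}.
$$
*The lower bound holds for covariances in $\mathcal M_p(\varepsilon,\rho)$ whose precision graphs have bounded degree.*

For $\rho=1/2$, $\varepsilon\le1/2$ and small $\lambda$, both $s$ and $\sigma$ are within absolute constant factors of $\log(1/\varepsilon)/\log(1/\lambda)$. This is the statement in the abstract. Letting $\lambda$ tend to zero slowly with $p$ gives condition number $p^{2-o(1)}$ for every fixed $\varepsilon$.

A well-conditioned clean target does not protect against small errors in the input.

**Corollary 2.** *Under the same assumptions, for all large $p$ there are $S^*$ and $\hat S$, both within $\varepsilon$ of $I$ in operator norm, with $|\hat S-S^*|_\infty\le\rho\lambda$ and the following properties. The matrix $\Gamma(S^*)$ is diagonal, with condition number at most $(1+\varepsilon)/(1-\varepsilon)$. The matrix $\Gamma(\hat S)$ has condition number at least $c\,p^{2-s}$.*

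This corollary describes what an entrywise error guarantee permits. We do not claim that a particular attack on the trimmed inner product produces this $\hat S$.

### C. The Online Iteration

The contraction factor in [1, Theorem 3] is $r=\max\{|1-\zeta/a^2|,|1-\zeta/b^2|\}$, which is at least $1-2a^2/b^2$ for every $\zeta$. On the clean models of Corollary 1, the factor $1/(1-r)$ in the limiting error bound of [1] is therefore at least a constant times $p^{4-2s}$. The step-size rule also slows the iteration itself.

**Corollary 3.** *Let $\varepsilon,\rho,\lambda$ be as in Theorem 2 and let $p\ge\lambda^{-4}+2$. There is $S^*\in\mathcal M_p(\varepsilon,\rho)$, whose inverse has at most $\lambda^{-4}$ nonzero entries per row, with the following property. If $\hat S_t=S^*$ for all $t$, and the iterates (5) stay positive definite and converge to $\Gamma^*$, then*
$$
\liminf_{t\to\infty}\|\Gamma_t-\Gamma^*\|_F^{1/t}\ge1-\big(\lambda^4(p-2)\big)^{-2(1-s)}.
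$$

Thus, even with exact input, a constant-factor reduction of the error asymptotically takes at least of order $p^{2-2s}$ time steps.

## VI. Conclusion and Future Work

A nearly identity covariance can have a graphical lasso solution whose condition number is almost quadratic in the dimension. At a fixed small penalty, the exponent falls short of two by an amount of order $\log(1/\varepsilon)/\log(1/\lambda)$.

The leading constant remains open: as $\lambda\to0$ and then $\varepsilon\to0$, our bounds place it between $2$ and $5$. Our lower bounds also need very small penalties and very large dimensions, and we have not optimized the exponent $100$ in (7). Finally, Theorem 1 concerns the exact solutions for the inputs $\hat S_t$. A corresponding bound for the iterates (5) would need a separate argument.

## Appendix

### A. Proof of Lemma 1

The block-diagonal matrix $O=\operatorname{diag}(O_{z_i})$ is symmetric and orthogonal, and $\mathcal L(X)=O(X\otimes I)O$. This proves the first claim.

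Since $F^2=I$, the product $O_{z_i}O_{z_j}$ has a factor $F$ exactly where the two words differ. Its entries are therefore $0$ or $\pm\lambda/w_{ij}$. Consider one position in block $(i,j)$, and let $R=\Theta^{-1}-S$. The entries of $\mathcal L(\Theta)$ and $\mathcal L(R)$ there are either both zero, or equal to $\Theta_{ij}$ and $R_{ij}$ times the same number $\pm\lambda/w_{ij}$. Hence (3) holds for the lifts with all weights equal to $\lambda$.

The last claim follows from the same description, since the diagonal blocks of a lift are multiples of $I$. ∎

### B. Proof of Lemma 2

*Step 1: labels for siblings.* Draw $2K$ independent uniform labels $\omega_j\in\{0,1\}^N$, and let $d_{jk}$ be their Hamming distances. For each $j$,
$$
\mathbb E\sum_{k\ne j}\lambda\big(2^{d_{jk}}+2^{N-d_{jk}}\big)\le4K\lambda(3/2)^N\le8K(3/4)^N\le16\lambda^{0.015}.
$$
Here we used $\log_2(4/3)>0.415$ and $K\le2\lambda^{-2/5}$. Fix an outcome for which the average of the $2K$ sums obeys this bound, and keep the $K$ labels with the smallest sums. Each retained label satisfies
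$$
\sum_{k\ne j}\lambda\big(2^{d_{jk}}+2^{N-d_{jk}}\big)\le32\lambda^{0.015}\le32\kappa^{3/2}\le\delta. \tag{14}
$$

*Step 2: words.* Give these $K$ labels to the children of every inner vertex, and give the root any label. If $v$ has label $\omega$, then $v^+$ gets $\omega$ and $v^-$ gets its complement $\bar\omega$. Points get the zero label, and lines get a fixed label with $N_3$ ones.

A coordinate with label $\omega$ receives the word $(\omega,\omega,0^N)$ at even height and $(\omega,\bar\omega,\pi)$ at odd height. Here $\pi\in\{0,1\}^N$ is a fixed string with $N_1$ ones at positive odd heights, and a fixed string with $N_2$ ones at height $-1$.

The distance between $(\omega,\omega)$ and $(\omega',\bar\omega')$ is always $N$. Thus the weights for inner vertex–child, leaf–child and point–line pairs are, respectively,
$$
w_1=\lambda2^{(N+N_1)/2},\qquad w_2=\lambda2^{(N+N_2)/2},\qquad w_3=\lambda2^{N_3}.
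$$
Choose each $N_i\in\{0,\dots,N\}$ maximal subject to
$$
w_1\le\delta/\sqrt K,\qquad w_2\le\delta/\sqrt n,\qquad w_3\le\delta/\sqrt q. \tag{15}
$$
These inequalities hold at $N_i=0$ by (8), and fail at $N_i=N$. Hence each weight exceeds half of its bound. Write $w_v=w_1$ for inner vertices and $w_v=w_2$ for leaves. Then
$$
\kappa/\sqrt{k_v}\le\rho w_v/2,\qquad 1/n\le q^{-2}\le\mu\le\rho w_3/2. \tag{16}
$$

The pair $(v^+,v^-)$ has weight $\lambda2^N\ge1$. Two points, or two lines, have weight $\lambda$. By (14), the weights from one coordinate of a vertex to all coordinates of its siblings sum to at most $\delta$.

*Step 3: optimality.* Let $v$ have height $h$. By (10), (12) and the definition at the root,
$$
x_v^T\Theta x_v=y_v^T\Theta y_v=\tau_h,\qquad x_v^T\Theta y_v=0.
$$
Thus $\Theta_{v^+v^-}=0$. Put $\gamma_v=y_v^T\Gamma y_v$, which lies in $(0,3\kappa^2]$. Then $\Gamma_{v^+v^+}=\Gamma_{v^-v^-}=1+\gamma_v/2$ and $\Gamma_{v^+v^-}=-1+\gamma_v/2$.

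Let $u=(nw_3+g)/q^2$. By (16), $u\le2w_3$. Define a symmetric matrix $R$ by the table below, and set $S=\Gamma-R$. The last two rows refer to pairs within one plane. On all unlisted pairs, $\Theta$, $\Gamma$ and $R$ vanish.

| Pair $(i,j)$ | $\Theta_{ij}$ | $R_{ij}$ | $S_{ij}$ |
|---|---|---|---|
| $i=j$ | positive | $\lambda$ | $\Gamma_{ii}-\lambda$ |
| $v^+,v^-$ | $0$ | $-1+\gamma_v/2$ | $0$ |
| coordinates of distinct siblings | positive | $w_{ij}$ | $-w_{ij}$ |
| $v^\pm$ and a child coordinate | sign $\pm$ | $\pm w_v$ | $\mp(w_v+\kappa/\sqrt{k_v})$ |
| two points or two lines | any | $\lambda\operatorname{sign}\Theta_{ij}$ | $-R_{ij}$ |
| point and line | $\mu A_{ij}/(1-\kappa^2)$ | $(uA_0-gQ)_{ij}$ | $-(\mu+u)(A_0)_{ij}$ |

The sibling entries of $\Theta$ are positive because $\theta_h>\beta_h$. Condition (3) is immediate in every row but the last.

On an incident point–line pair, $(A_0)_{ij}=q^2/n$, so $R_{ij}=w_3$. On a nonincident pair, $\Theta_{ij}=0$ and
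$$
|R_{ij}|=\frac{u(q+1)+g}{n}\le\frac{2w_3}{q}+\frac1n\le w_3 .
$$
This proves claim 1.

*Step 4: the size of $S$.* By (16), the point–line entries of $S$ are at most $w_3+\mu+1/n\le(1+\rho)w_3$ in absolute value. The parent–child entries are at most $(1+\rho)w_v$. The other off-diagonal entries are at most their weights.

To bound $\|S-I\|$, split the matrix according to the table.

- The diagonal part has norm at most $\tfrac32\kappa^2+\lambda\le\delta$.
- The sibling part has norm at most $\delta$, by its row sums.
- The part inside the planes has norm at most $\lambda n+(\mu+u)\sqrt q\le3\delta+\kappa$.
- The parent–child part is $-\sum_v2(\kappa+w_v\sqrt{k_v})(x_vf_v^T+f_vx_v^T)$. The vectors $x_v,f_v$ together form an orthonormal family, so its norm is at most $2\kappa+2\delta$.

The total is at most $7\delta+3\kappa\le8\delta=\varepsilon$. This proves claim 2.

*Step 5: sparsity of the inverse.* Let $\mathcal F$ be the set of children of one inner vertex, or the root alone. Put
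$$
V_{\mathcal F}=\bigoplus_{v\in\mathcal F}(\mathbb Rx_v\oplus Y_v).
$$
These spaces and $\mathbb Ry_{\rm root}$ form an orthogonal decomposition that $\Gamma$ preserves. We check that $R$ preserves it too.

The entries $(v^+,v^-)$ contribute multiples of $y_vy_v^T-x_vx_v^T$. The sibling weights are unchanged when all signs $+$ and $-$ are exchanged. Hence the sibling part maps each of $\operatorname{span}\{x_v:v\in\mathcal F\}$ and $\operatorname{span}\{y_v:v\in\mathcal F\}$ into itself. The remaining parts are $\lambda I$ and operators acting within single spaces $\mathbb Rx_v\oplus Y_v$.

Therefore $S$ and $S^{-1}$ preserve the decomposition. Each summand is supported on at most $4K^2$ coordinates, and each coordinate vector lies in the sum of at most two summands. This proves claim 3. ∎

### C. Proof of Theorem 1

Write $\Theta=\Theta(\hat S)$, $\Gamma=\Theta^{-1}$ and $E=S^*-I$. For an index set $T$, define
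$$
m(T)=\sum_{i\in T}\Theta_{ii},\qquad \ell(T)=\sum_{i\in T}\sum_j|\Theta_{ij}|,
$$
$$
T^+=T\cup\{j:\ |E_{ij}|>\lambda/4\text{ for some }i\in T\}.
$$
Each row of $E$ has Euclidean norm less than one, so $|T^+|\le D|T|$.

*Step 1: a local inequality.* By (2) and (3), $\Gamma_{ij}\Theta_{ij}\ge S^*_{ij}\Theta_{ij}+\frac\lambda2|\Theta_{ij}|$. Sum this over $i\in T$ and all $j$, and use $\Gamma\Theta=I$. Since $|E_{ij}|\le\lambda/4$ for $j\notin T^+$, we obtain
$$
m(T)+\frac\lambda4\ell(T)\le|T|+\Big|\sum_{i\in T,\,j\in T^+}E_{ij}\Theta_{ij}\Big|.
$$
Write $\Theta_{ij}=\langle g_i,g_j\rangle$. Let $\Pi_T$ be the orthogonal projection onto the span of $\{g_i:i\in T\}$, and put
$$
\varphi(T)=\sum_{j\in T^+}\|\Pi_Tg_j\|^2\le m(T^+).
$$
For $i\in T$ we have $\Theta_{ij}=\langle g_i,\Pi_Tg_j\rangle$. Since $\|E\|\le\varepsilon$, the Cauchy–Schwarz inequality gives
$$
m(T)+\frac\lambda4\ell(T)\le|T|+\varepsilon\sqrt{m(T)\varphi(T)}.
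$$
Use $\varepsilon\sqrt{m\varphi}\le(m+\varepsilon^2\varphi)/2$ and, separately, $\varepsilon\sqrt{m\varphi}\le m+\varphi/4$. For every $T$ this yields
$$
m(T)\le2|T|+\varepsilon^2\varphi(T), \tag{17}
$$
$$
\lambda\,\ell(T)\le4|T|+m(T^+). \tag{18}
$$

*Step 2: choice of the exponent.* Choose $L\ge1$ and $\sigma\in(0,1)$ such that
$$
\varepsilon^2\Big[L^\sigma+\big(2D^{2\sigma}L^{\sigma-1}/\lambda\big)^{1/2}\Big]\le1-1/D. \tag{19}
$$
Since $\varepsilon^2<1-1/D$, this holds if we first take $L$ large and then $\sigma$ small.

For the asymptotic claim, take $L=\lambda^{-1}\log(1/\lambda)$ and $\sigma=x/\log(1/\lambda)$ with $x>0$ fixed. As $\lambda\to0$, the left side of (19) tends to $\varepsilon^2e^x$ and the right side tends to $1$. Thus every $x<2\log(1/\varepsilon)$ is allowed for small $\lambda$.

*Step 3: an extremal set.* Let $M$ be the maximum of $m(T)/|T|^\sigma$ over nonempty sets. Let $T$ attain it, and put $k=|T|$. We claim that $m(T)\le4Dk$.

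Suppose not. Put
$$
\tau=M(Lk)^{\sigma-1},\qquad W=\{j:\Theta_{jj}>\tau\},\qquad U=T^+\setminus W.
$$
From $\tau|W|\le m(W)\le M|W|^\sigma$ we get $|W|\le Lk$. Hence
$$
m(W)\le L^\sigma m(T). \tag{20}
$$
Since $\Theta\succ0$, all entries of the submatrix $\Theta_{UU}$ are at most $\tau$ in absolute value. Apply (18) to $U$, using $|U|\le Dk$ and $|U^+|\le D^2k$:
$$
\|\Theta_{UU}\|_F^2\le\tau\,\ell(U)\le\frac\tau\lambda\big(4Dk+D^{2\sigma}m(T)\big)\le\frac{2\tau D^{2\sigma}}{\lambda}\,m(T).
$$
The projection $\Pi_T$ has rank at most $k$, and $k\tau=L^{\sigma-1}m(T)$. Therefore
$$
\sum_{j\in U}\|\Pi_Tg_j\|^2=\operatorname{tr}\Big(\Pi_T\sum_{j\in U}g_jg_j^T\Big)\le\sqrt k\,\|\Theta_{UU}\|_F\le\big(2D^{2\sigma}L^{\sigma-1}/\lambda\big)^{1/2}m(T). \tag{21}
$$
By (19)–(21), $\varepsilon^2\varphi(T)\le(1-1/D)m(T)$. Now (17) gives $m(T)\le2Dk$, a contradiction. The claim follows, and so $M\le4Dp^{1-\sigma}$.

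*Step 4: the operator norm.* The norm of a symmetric matrix is at most its largest absolute row sum. Applying (18) to singletons gives
$$
\|\Theta\|\le\max_i\ell(\{i\})\le\frac{4+MD^\sigma}{\lambda}\le\frac{5D^2}{\lambda}\,p^{1-\sigma}.\qquad∎
$$

### D. Proof of Theorem 2

Choose $H\ge1$ with $\lambda^4p<K^H\le K\lambda^4p$. The tree model has at most $(4+2n)K^H\le4K^{H+1}$ coordinates. Lifting multiplies the dimension by $8^N<8\lambda^{-3}$, so the lifted dimension is at most
$$
32K^2\lambda p\le128\lambda^{1/5}p\le p.
$$
Take the lift of the matrix in Lemma 2, and add an identity block to reach dimension $p$. By Lemmas 1 and 2, the result lies in $\mathcal M_p(\varepsilon,\rho)$. Its inverse has at most $64K^2\lambda^{-3}\le\lambda^{-4}$ nonzero entries per row. Its solution has norm at least $f_{\rm root}^T\Theta f_{\rm root}=\theta_H$.

Finally, $K^s\ge(46/(\rho\varepsilon))^2\ge2/\kappa^2$ and $s<1$. By (13),
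$$
\theta_H\ge(K\kappa^2/2)^H\ge K^{H(1-s)}\ge(\lambda^4p)^{1-s}.\qquad∎
$$

### E. Proof of Theorem 3

*Step 1: the graph.* For $x\ge7$ there is a prime congruent to $1$ modulo $4$ between $x$ and $2x$ [14]. Fix such a prime $l$ with
$$
36/(\rho\lambda)\le d:=l+1\le100/(\rho\lambda).
$$
By [15], for every large prime $l'\equiv1\pmod{4l}$ there is a simple $d$-regular Cayley graph on $l'(l'^2-1)/2$ vertices whose adjacency matrix $A$ has norm at most $2\sqrt{d-1}$ on $\mathbf 1^\perp$. By the prime number theorem in arithmetic progressions, for large $p$ we can choose its order $p'$ in $[p/2,p]$. We work in dimension $p'$ and add an identity block at the end.

*Step 2: an explicit solution.* Let $J=\mathbf 1\mathbf 1^T$ and $\gamma=4/(\rho\lambda p')$, which is less than one for large $p$. Put
$$
\Theta=I-(1-\gamma)A/d,\qquad X=(1-\gamma)(A/d-J/p').
$$
Then $\|X\|\le2/\sqrt d$, $\Theta\succ0$, and
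$$
\Gamma:=\Theta^{-1}=I+(\gamma^{-1}-1)J/p'+X+X^2(I-X)^{-1}.
$$
Consequently $\|\Gamma\|\ge1/\gamma\ge\rho\lambda p/8$. For $i\neq j$,
$$
|\Gamma_{ij}|\le\rho\lambda/4+1/d+8/d\le\rho\lambda/2.
$$

Define
$$
R=\lambda I-\lambda A+\nu(J-I-A),\qquad \nu=\frac{\gamma^{-1}-1+\lambda(d-1)}{p'-1-d},\qquad S_0=\Gamma-R.
$$
As $p\to\infty$, $\nu\to\rho\lambda/4$, so $0<\nu\le\lambda/4$ for large $p$. Thus (3) holds for $S_0$ with all weights equal to $\lambda$. The off-diagonal entries of $S_0$ are at most $(1+\rho/2)\lambda$ in absolute value on edges, and at most $\lambda/2$ elsewhere.

The choice of $\nu$ gives $S_0\mathbf 1=\mathbf 1$. Estimating on $\mathbf 1^\perp$, with $\kappa$ as in (7), we get
$$
\|S_0-I\|\le4/\sqrt d+\lambda+2(\lambda+\nu)\sqrt d\le27\sqrt{\lambda/\rho}\le\kappa. \tag{22}
$$

*Step 3: making the inverse sparse.* We have $S_0=\psi_p(A)$, where $\psi_p(d)=1$ and
$$
\psi_p(x)=\frac1{1-(1-\gamma)x/d}-(\lambda-\nu)+(\lambda+\nu)x\qquad(|x|\le2\sqrt d).
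$$
As in (22), these functions stay within $\kappa$ of $1$. They converge uniformly on $[-2\sqrt d,2\sqrt d]\cup\{d\}$ as $p\to\infty$. Given $\xi>0$, the Weierstrass theorem therefore provides a polynomial $\phi$, independent of $p$, with $\|\phi(A)^{-1}-S_0\|\le\xi$ for all large $p$.

Let $\Pi$ set to zero all entries outside the diagonal and the edges. Let $\mathcal K$ be the set of symmetric matrices $\Delta=\Pi\Delta$ that are invariant under the translations of the Cayley graph and satisfy $\|\Delta\|_F\le2\xi\sqrt{p'}$. By invariance, each row of such a matrix has Euclidean norm at most $2\xi$. Hence $\|\Delta\|\le2\xi\sqrt{d+1}$.

We can thus fix $\xi$, independently of $p$, so small that $Z_\Delta=(\phi(A)+\Delta)^{-1}$ exists and
$$
\|Z_\Delta-S_0\|\le\rho\lambda/2\qquad\text{for all }\Delta\in\mathcal K. \tag{23}
$$
In particular, $\|Z_\Delta-I\|\le2\kappa\le\min(\varepsilon,1/32)$.

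Consider $\mathcal T(\Delta)=\Delta+\Pi(Z_\Delta-S_0)$. With $G=\Delta-\Delta'$,
$$
\|\mathcal T(\Delta)-\mathcal T(\Delta')\|_F=\|\Pi(G-Z_\Delta GZ_{\Delta'})\|_F\le\tfrac12\|G\|_F.
$$
Also $\|\mathcal T(0)\|_F\le\xi\sqrt{p'}$, and $\mathcal T$ preserves symmetry and invariance. So $\mathcal T$ is a contraction of $\mathcal K$ into itself, and it has a fixed point $\Delta$.

Put $S=Z_\Delta$. It agrees with $S_0$ on the diagonal and the edges. On the other pairs, (23) gives $|\Gamma_{ij}-S_{ij}|\le\lambda/2$ and $|S_{ij}|\le\lambda$. Hence $S\in\mathcal M_{p'}(\varepsilon,\rho)$ and $\Gamma(S)=\Gamma$. The number of nonzero entries per row of $S^{-1}=\phi(A)+\Delta$ is bounded in terms of $d$ and $\deg\phi$. ∎

### F. Proofs of Corollaries 1 and 2

The upper bound in Corollary 1 follows from Theorem 1 and (4). For the lower bound, let $\hat S$ be the direct sum of the matrices in Theorems 2 and 3, in dimensions $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. The condition number of $\Gamma(\hat S)$ is at least $(\lambda^4\lfloor p/2\rfloor)^{1-s}\rho\lambda p/16$.

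For Corollary 2, keep this $\hat S$ and put
$$
S^*=\frac{\hat S+\rho\operatorname{diag}(\hat S)}{1+\rho}.
$$
By convexity, $\|S^*-I\|\le\varepsilon$. Since $\hat S\in\mathcal M_p(\varepsilon,\rho)$, we have $|\hat S-S^*|_\infty\le\rho\lambda$ and $|S^*_{ij}|\le\lambda$ for $i\neq j$. Thus $\Gamma(S^*)=\operatorname{diag}(\hat S)+\lambda I$. ∎

### G. Proof of Corollary 3

Take the matrix of Theorem 2 in dimension $p-2$. Add a $2\times2$ block with unit diagonal and off-diagonal entry $\lambda/2$. The iteration (5) preserves the direct sum, and the target on the added block is $(1+\lambda)I$.

On that block, the diagonal entries of $\Gamma_t$ stay equal to $1+\lambda$. The off-diagonal entry $o_t$ starts at $\lambda/2$ and satisfies
$$
o_{t+1}=o_t\Big(1-\frac{\zeta_t}{(1+\lambda)^2-o_t^2}\Big).
$$
Indeed, $\zeta_t<(1+\lambda-o_t)^2$, so inductively $0<o_{t+1}<o_t\le\lambda/2$ and this entry is never clipped. The denominator exceeds one, so $o_{t+1}\ge(1-\zeta_t)o_t$.

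If $\Gamma_t\to\Gamma^*$, then
$$
\limsup_{t\to\infty}\zeta_t\le\lambda_{\min}(\Gamma^*)^2\le\big(\lambda^4(p-2)\big)^{-2(1-s)}.
$$
Since $\|\Gamma_t-\Gamma^*\|_F\ge o_t$, the claim follows. ∎
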